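# Scheduling Network Maintenance with Storage on a Time Grid: Tight Bounds on the Loss of Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of arc maintenance jobs in a network so as to maximize throughput. Boland, Kalinowski and Kaur showed that storage at nodes can make fractional start times necessary, even for integer data. We ask what fraction of the throughput can be lost when all start times must be multiples of $1/N$. With $m$ movable jobs, the worst case is exactly $\min\{1,m/N\}$. Our main results concern networks in which flow passes through a bounded number of storage nodes in succession. There the worst-case loss is $\Theta(N^{-1/w})$ if at most $w$ time windows of movable jobs overlap, for every fixed $w$. We also determine its order for all $m$ and $N$; for $N=m$ it is $\Theta(1/\log^* m)$. The same rates govern the gap between the primal and dual bounds from time-discretized integer programs. The proofs rest on a correspondence with depth reduction in vertex-weighted acyclic graphs.

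## 1 Introduction

We study a network whose arcs have to be closed for maintenance, each for a prescribed duration inside a prescribed time window. Some nodes can store flow. The start times are to be chosen so that as much flow as possible reaches the sink by the end of the planning horizon.

The problem arose in the planning of a coal export chain [7], and its version without storage has been studied in [1, 5, 7]. The effect of storage was analysed by Boland, Kalinowski and Kaur [6]. For integer data, they proved that integer start times suffice without storage, and gave an instance with storage in which a job must start at time $3/2$. They also showed that rational start times always suffice. Since their exact model is slow, they bound the optimum from both sides by integer programs on a fixed time discretization. They name the effect of its granularity as a topic for further work.

A bound on denominators says when a grid is exact, but not how good a coarser grid is. We therefore ask how much a grid of step $1/N$ can lose, and which features of an instance control the loss. We know of no earlier worst-case analysis of this question. The cost of discretization has been studied computationally in service network design [4]. Condensed time-expanded networks [10] give guarantees for flows over time by lengthening the horizon, whereas here the horizon, windows and processing times must be respected exactly.

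The answer turns on how far the longest path in an acyclic graph can be shortened by deleting vertices. The unweighted problem goes back to Erdős, Graham and Szemerédi [9] and Valiant [12], and we use ideas from both. We need a weighted version. Dvořák and Sereni [8] study weighted deletion for undirected parameters such as treedepth, and we borrow their language of thin random sets. Our networks use jobs that free one of two time slots, with fixed jobs selecting the route in each slot, as in the hardness proofs of Abed et al. [1].

Our contributions are as follows. Here $m$ is the number of movable jobs, $w$ is the largest number of their windows that overlap, and $\ell$ bounds the number of storage stages (see Section 2).

1. Over all networks, the worst-case loss is exactly $\min\{1,m/N\}$ (Propositions 1 and 4).
2. For fixed $\ell$ and $w$, it is $\Theta(N^{-1/w})$ (Propositions 2 and 5). Thus $\Theta(\varepsilon^{-w})$ grid points per unit of time are necessary and sufficient to guarantee loss at most $\varepsilon$, with no restriction on the number of jobs, the capacities or the horizon.
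3. For fixed $\ell$, and uniformly in $m$ and $N$, it is
$$\Theta\left(\min\left\{\frac mN,\ \frac{1}{1+\log^*m-\log^*\lceil m/N\rceil}\right\}\right)$$
(Propositions 3 and 6). A single storage node can cause a constant loss for every $N\le m/\log m$.
4. The rates in items 2 and 3 also hold for the gap between the primal and dual bounds of [6] (Proposition 7).
5. For a fixed number $k\ge2$ of storage nodes, all of unlimited capacity, the worst-case loss is $\Theta(N^{-1/2})$ (Proposition 8).

## 2 Problem formulation

We use the model of [6]. Let $(V,A)$ be a directed network with source $s$, sink $t$, storage nodes $W\subseteq V\setminus\{s,t\}$, and capacities $u_x$ for $x\in A\cup W$. Some arcs $a$ carry one job, with processing time $p_a\ge1$ and window $[r_a,d_a]\subseteq[0,T]$. All data are integers. A *schedule* $\sigma$ chooses start times $\sigma_a\in[r_a,d_a-p_a]$ and closes $a$ during $[\sigma_a,\sigma_a+p_a)$.

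A *flow* for $\sigma$ consists of piecewise constant rates $0\le f_a(\theta)\le u_a$ that vanish on closed arcs. There are no transit times, and the rates are conserved at nodes outside $W\cup\{s,t\}$. The *stock* at $v\in W$ is the integral of its net inflow. It must stay in $[0,u_v]$ and be zero at times $0$ and $T$. The *value* of the flow is the total net outflow of $s$.

Flows can also be viewed in a *time-expanded network*. Cut $[0,T]$ at finitely many points, including all integers and all start and end times of jobs. For each interval take a copy of the open arcs, with capacities multiplied by its length. Join consecutive copies of $v\in W$ by a holdover arc of capacity $u_v$. Finally, identify all copies of $s$, and all copies of $t$. Integrating the rates gives a static flow in this network, and spreading a static flow evenly over each interval gives a flow for $\sigma$.

Let $\varphi^*$ be the largest value over all schedules. A *grid schedule* has all start times in $\frac1N\mathbb Z$, where $N$ is a positive integer. Let $\varphi_N$ be the largest value over grid schedules. The *loss* of the instance is
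$$1-\varphi_N/\varphi^*,$$
or $0$ if $\varphi^*=0$. The *worst-case loss* of a class of instances is the supremum of their losses.

A job is *movable* if $r_a+p_a<d_a$, and *fixed* otherwise. The *overlap* of an instance is the largest number of intervals $(r_a,d_a)$ of movable jobs that have a common point. Fixed jobs are unrestricted throughout.

For $\ell\ge1$, the network has *at most $\ell$ stages* if there is no sequence $v_0,\dots,v_\ell$ of storage nodes in which each $v_i$ is different from $v_{i-1}$ and reachable from it. One stage means that no storage node can be reached from another. This includes every network with one storage node, and any number of stockpiles in parallel.

Logarithms have base 2. We put $\log^*x=0$ for $x\le1$ and $\log^*x=1+\log^*(\log x)$ otherwise. For positive integers $m$ and $N$ we write
$$M=\lceil m/N\rceil,\qquad J=1+\log^*m-\log^*M\ \ge 1.$$

### 2.1 An illustrative example

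We take the example of [6, Section 2.1] with different capacities. There are two arcs $a=(s,v)$ and $b=(v,t)$, with $u_a=U$, $u_b=u_v=1$ and $T=3$. A fixed job closes $b$ during $[0,1)$. The job on $a$ has window $[0,3]$ and length 2.

If this job starts at $x\in[0,1]$, then $\min\{Ux,1\}$ units can be stored before it starts and delivered during $[1,2)$. Another $1-x$ units pass after it ends. Hence $\varphi^*\ge2-1/U$ and $\varphi_N\le2-1/N$. Letting $U\to\infty$ shows that the worst-case loss is at least $1/(2N)$, even with one movable job and one storage node.

A very short opening fills the store, but on the grid this opening occupies a whole cell. We shall see that such costs can accumulate along chains of jobs.

## 3 Properties of schedules

An *ordered graph* has a finite set of integers as vertices, and all its edges $(i,j)$ satisfy $i<j$. Its *depth* is the largest number of edges on a directed path. The edge $(i,j)$ *covers* the vertices in $[i,j]$, and the *width* is the largest number of edges covering one vertex.

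We call $[i,i+1)$ *slot* $i$. The *slot graph* $G(\sigma)$ has vertices $0,\dots,T-1$ and an edge $(\lfloor\sigma_a\rfloor,\lfloor\sigma_a\rfloor+p_a)$ for each job with $\sigma_a\notin\mathbb Z$. Such a job is movable, and its window contains every slot covered by its edge. So with $m$ movable jobs and overlap $w$, the slot graph has at most $m$ edges and width at most $w$.

The basic step is to compress the flow within each slot and then shift different slots by different amounts.

**Lemma 1.** *Let $f$ be a flow for $\sigma$ whose rates all vanish in the slots of a set $X$. If $G(\sigma)-X$ has depth at most $D<N$, then some grid schedule has a flow whose value is $1-D/N$ times that of $f$.*

*Proof.* Put $\lambda=1-D/N$. For $i\notin X$, let $\rho(i)\le D$ be the largest number of edges on a path of $G(\sigma)-X$ ending at $i$. Define
$$f'_a\bigl(i+\rho(i)/N+\lambda x\bigr)=f_a(i+x)\qquad(i\notin X,\ 0\le x<1),$$
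and let $f'$ vanish at all other times. The image of slot $i$ lies inside slot $i$. The rates still satisfy the capacity and conservation constraints, while stocks and value are multiplied by $\lambda$. It remains to place each job on the grid so that $f'_a$ vanishes while it runs.

Jobs with integer start times stay where they are. Otherwise write $\sigma_a=i+x$ with $i$ an integer and $0<x<1$, and put $j=i+p_a$. Every start time in $[i,i+1]$ is feasible, and $f'_a$ vanishes in the slots strictly between $i$ and $j$. If $i\in X$, start the job at $i$. If $i\notin X$ and $j\in X$, start it at $i+1$.

In the remaining case, $f'_a$ vanishes on $[i+x^-,\,j+x^+)$, where
$$x^-=\rho(i)/N+\lambda x,\qquad x^+=\rho(j)/N+\lambda x.$$
Since $(i,j)$ is an edge, $\rho(j)\ge\rho(i)+1$. So $[x^-,x^+]\subseteq[0,1]$ contains a multiple $y$ of $1/N$, and we start the job at $i+y$. ∎

A random set of vertices is *$\varepsilon$-thin* if it contains each vertex with probability at most $\varepsilon$.

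**Lemma 2.** *Let $\sigma$ be an optimal schedule in a network with at most $\ell$ stages. Suppose that there is an $\varepsilon$-thin random set $X$ such that $G(\sigma)-X$ always has depth at most $D$. Then the loss is at most $(\ell+1)\varepsilon+D/N$.*

*Proof.* We may assume $D<N$. Decompose a maximum flow in the time-expanded network into simple $s$–$t$ paths, discarding cycles. Each path alternates between *moves* inside one time interval and *waits* along holdover arcs. Because the path is simple, a move between two waits joins two different storage nodes. Thus the path has at most $\ell$ waits and at most $\ell+1$ moves.

Discard every path with a move in a slot of $X$. Each path is discarded with probability at most $(\ell+1)\varepsilon$. For some outcome of $X$, the remaining paths therefore form a flow of value at least $(1-(\ell+1)\varepsilon)\varphi^*$. Apply Lemma 1 to this flow. ∎

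## 4 Upper bounds

Taking $X=\varnothing$ and $D=m$ in Lemma 1 gives a bound for arbitrary networks.

**Proposition 1.** *Every instance with at most $m$ movable jobs has loss at most $\min\{1,m/N\}$.*

### 4.1 Bounded overlap

We apply the shifting technique of Baker [3] recursively.

**Lemma 3.** *Let $G$ be an ordered graph of width at most $w$, where $w\ge1$, and let $q\ge2$ be an integer. There is a $\frac{w-1}{q}$-thin random set $X$ such that every path of $G-X$ has at most $2(q-1)^{w-1}$ vertices.*

*Proof.* If $w=1$, no two edges share a vertex, and we take $X=\varnothing$.

For $w\ge2$, partition the vertices into consecutive blocks as follows. The block $B_1$ consists of the first vertex. Let $z$ be the last vertex of $B_j$. If there is an edge $(x,y)$ with $x\le z<y$, choose one with $y$ largest and let $B_{j+1}$ consist of the vertices in $(z,y]$. Otherwise let $B_{j+1}$ consist of the next vertex.

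Every edge lies within a block or joins consecutive blocks. Each block is a single vertex, or is entirely covered by an edge whose tail is outside it. Hence each block induces a graph of width at most $w-1$.

Let $X$ consist of the sets given by induction in the blocks, together with all blocks whose index lies in a uniformly random residue class modulo $q$. A vertex lies in $X$ with probability at most $(w-2)/q+1/q$. A path avoiding $X$ meets at most $q-1$ blocks and has at most $2(q-1)^{w-2}$ vertices in each. ∎

**Proposition 2.** *Every instance with at most $\ell$ stages and overlap at most $w$, where $w\ge1$, has loss at most $(\ell+1)\,w\,N^{-1/w}$.*

*Proof.* Apply Lemmas 2 and 3 with $q=\lfloor N^{1/w}\rfloor+1$. The loss is at most
$$\frac{(\ell+1)(w-1)}{q}+\frac{2(q-1)^{w-1}}{N}\le\bigl((\ell+1)(w-1)+2\bigr)N^{-1/w},$$
and $2\le\ell+1$. ∎

### 4.2 A bounded number of jobs

Valiant [12] reduces depth by classifying edges according to the leading digit in which their ends differ. This does not directly give a thin set, since a vertex of large in-degree can meet edges of every class. We therefore choose a random scale from a tower of scales and separate small degrees from large ones. An iterated logarithm also appears in a different deletion theorem for acyclic graphs, due to Paul, Pippenger, Szemerédi and Trotter [11].

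**Lemma 4.** *Let $G$ be an ordered graph with at most $m$ edges. Let $K\ge8$ and $q\ge1$ be integers with $\log^*K+2q<\log^*m$. There is a $(1/q+1/K)$-thin random set $X$ such that $G-X$ has depth at most $4m/K$.*

*Proof.* Put $K_0=K$ and $K_{j+1}=K_j^{K_j^2}$. Since $x^2\log x\le2^x$ for $x\ge8$, we have $K_{j+1}\le2^{2^{K_j}}$. Thus $\log^*K_q\le\log^*K+2q$, and so $K_q<m$.

Choose $j\in\{0,\dots,q-1\}$ uniformly, and put $b=K_j$ and $B=K_{j+1}=b^{b^2}$. Number the at most $2m$ non-isolated vertices $0,1,2,\dots$ in order, and write these numbers in base $b$. A *block* consists of the numbers that agree outside their lowest $b^2$ digits. The *class* of an edge within a block is the position of the most significant digit in which its ends differ. Choose one of the $b^2$ classes uniformly, and call it $c$. Let $X$ contain

- every vertex with in-degree in $[b,B)$, and
- every vertex with in-degree less than $b$ that is the head of an edge of class $c$.

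For a given vertex, the first event has probability at most $1/q$, because the ranges $[K_j,K_{j+1})$ are disjoint. Given $j$, the second has probability at most $b/b^2\le1/K$.

Consider a path in $G-X$ with at least one edge. Remove its edges that join different blocks, of which there are at most $2m/B$. Also remove those that enter a vertex of in-degree at least $B$, of which there are at most $m/B$. At most $3m/B+1\le4m/B$ pieces remain.

The head of a remaining edge has in-degree less than $b$ and is not in $X$, so the edge is not of class $c$. Along a piece, the number formed by the lowest $b^2$ digits with digit $c$ erased therefore increases strictly. Each piece has at most $B/b$ vertices, and the path has at most $4m/b\le4m/K$ vertices. ∎

**Proposition 3.** *Every instance with at most $\ell$ stages and at most $m$ movable jobs has loss at most*
$$\min\left\{\frac mN,\ \frac{9\ell+13}{J}\right\}.$$

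*Proof.* The first bound is Proposition 1, and the second is trivial if $J<16$. For $J\ge16$, put $K=JM$ and $q=\lfloor J/4\rfloor$. With $x=\max\{J,M\}$ we have $K\le x^2\le2^x$. Since $\log^*J\le J/4$, it follows that
$$\log^*K+2q\le1+\log^*J+\log^*M+\frac J2\le1+\frac{3J}4+\log^*M<J-1+\log^*M=\log^*m.$$
So Lemma 4 applies to the slot graph of an optimal schedule. We have $1/q+1/K\le9/J$ and $4m/K\le4N/J$. By Lemma 2, the loss is at most $(9(\ell+1)+4)/J$. ∎

## 5 Lower bounds

### 5.1 From graphs to networks

Let $H$ be an ordered graph on $\{0,\dots,n\}$ with at least one edge, and put $T=3n+2$. Unless stated otherwise, arcs have capacity $U$, a large integer.

For every edge $e=(i,j)$ of $H$ we build a *switch* from two parallel branches. One branch is an arc with a movable job that has window $[3i,3j+1]$ and length $3(j-i)$. The other is a path of two arcs, with fixed jobs occupying slots $3i$ and $3j$ respectively. The *gate* of $H$ consists of all switches in series, from a node $z^-$ to a node $z^+$. It has no storage nodes and one movable job for each edge of $H$. Its overlap is at most the width of $H$.

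Write the start time of the job for $e=(i,j)$ as $3i+x_e$, with $x_e\in[0,1]$. In slot $3i$, only switches of edges incident with $i$ can block the gate. So, for $0\le x<1$, the gate is passable at time $3i+x$ exactly when
$$\max_{e\text{ enters }i}x_e\ \le\ x\ <\ \min_{e\text{ leaves }i}x_e. \tag{1}$$
Here an empty maximum is $0$ and an empty minimum is $1$. Let $g_i\ge0$ be the length of the possibly empty interval (1).

**Lemma 5.**

*(a) For $0<\eta\le1/n$ there is a schedule with $g_0\ge1-n\eta$ and $g_i\ge\eta$ for all $i\ge1$.*

*(b) Suppose that $H$ has a path from $0$ with at least $D$ edges, and that a grid schedule has $g_i>0$ for all vertices $i\ne0$ of this path. Then $g_0\le\max\{0,1-D/N\}$.*

*Proof.* For (a), take $x_e=1-(n-i)\eta$ for every edge $e$ with tail $i$.

For (b), assume $g_0>0$. If $e=(i,j)$ is on the path, the interval (1) for $i$ lies to the left of $x_e$, and the one for $j$ lies to its right. The intervals along the path are nonempty, so they are pairwise disjoint. Their ends are on the grid, so each has length at least $1/N$. ∎

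An *$i$-link* is a path of two arcs that is passable only in slot $i$. Its arcs carry fixed jobs on $[0,i)$ and $[i+1,T)$, with an empty job omitted.

**Proposition 4.** *The worst-case loss of instances with $m$ movable jobs is $\min\{1,m/N\}$, even if the overlap is at most 2.*

*Proof.* Take the gate of the path $0,1,\dots,m$. Put $v_0=s$ and $v_{m+1}=t$, and add storage nodes $v_1,\dots,v_m$ of capacity 1. For $0\le i\le m$, add $3i$-links from $v_i$ to $z^-$ and from $z^+$ to $v_{i+1}$. Give the link out of $s$ capacity 1.

All flow has to cross the gate in each of the slots $0,3,\dots,3m$. The best value for a schedule is therefore $\min\{g_0,Ug_1,\dots,Ug_m\}$. Lemma 5 gives $\varphi^*\ge1-m/U$ and $\varphi_N\le\max\{0,1-m/N\}$. Let $U\to\infty$, and use Proposition 1 for the reverse inequality. ∎

In particular, Propositions 2 and 3 need their restriction on the number of stages. With one stage, a schedule can give up some openings of the gate at a limited cost. We therefore need graphs whose depth survives deletions.

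Give the vertices $1,\dots,n$ positive integer weights $c_i$ with sum $C$, and write $c(X)$ for the weight of a set $X$. For $0<\delta\le1$, call $H$ *$(\delta,D)$-robust* if every $X\subseteq\{1,\dots,n\}$ with $c(X)<\delta C$ is avoided by a path from $0$ with at least $D$ edges.

**Lemma 6.** *If $H$ is $(\delta,D)$-robust, there is a family of instances with worst-case loss at least $\frac12\min\{\delta,D/N\}$ whose only movable jobs are those of the gate of $H$. Their network is series-parallel, has one stage, and has one storage node for each distinct weight.*

*Proof.* Put $s=z^-$ and add a $0$-link of capacity $C$ from $z^+$ to $t$. For each distinct weight $c$, add a storage node $v(c)$ of capacity $c$. For $1\le i\le n$, add a $3i$-link from $z^+$ to $v(c_i)$ and a $(3i+1)$-link from $v(c_i)$ to $t$. Let $U\ge nC$.

In slot $3i$, at most $\min\{c_i,Ug_i\}$ units can enter $v(c_i)$, and the node can be emptied in the next slot. So the best value for a schedule is
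$$Cg_0+\sum_{i=1}^n\min\{c_i,Ug_i\}.$$
Lemma 5(a) with $\eta=C/U$ gives $\varphi^*\ge2C-nC^2/U$.

For a grid schedule, let $X=\{i\ge1:g_i=0\}$. If $c(X)\ge\delta C$, the value is at most $2C-\delta C$. Otherwise robustness and Lemma 5(b) bound it by $2C-C\min\{1,D/N\}$. Let $U\to\infty$. ∎

### 5.2 A recursive construction

A *$(q,\beta)$-pattern*, where $\beta\ge1$, is an ordered graph on $\{0,\dots,q+1\}$ with the following property. After any $k$ of the inner vertices $1,\dots,q$ are deleted, there is still a path from $0$ to $q+1$ with at least $q-\beta k$ inner vertices.

Let $F_j$ be a $(q_j,\beta)$-pattern for $j=1,\dots,h$. Put $n_0=1$ and $n_j=q_1\cdots q_j$. Let $H_0$ be a single edge. Obtain $H_j$ from $F_j$ by replacing each inner vertex with a copy of $H_{j-1}$, so that edges enter the copy at its first vertex and leave from its last. The first and last vertices of $H_j$ are its *ends*, and each has weight $n_j$. Thus all levels have the same total weight, as in the weighted trees of [8].

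Finally, let $H$ be $H_h$ without its last vertex. Number its vertices in order, starting from $0$, and ignore the weight of vertex $0$.

**Lemma 7.** *The graph $H$ is $\bigl(\frac1{4\beta h},\,n_h\bigr)$-robust and has at most $h$ distinct weights.*

*Proof.* We claim that if $X\subseteq V(H_j)$ contains neither end, then some path between the ends avoids $X$ and traverses at least $n_j-\beta c(X)$ copies of $H_0$. This is clear for $j=0$.

For $j\ge1$, suppose that $k$ copies of $H_{j-1}$ have an end in $X$. The part of $X$ in the other copies then has weight at most $c(X)-kn_{j-1}$. The pattern provides a route through at least $q_j-\beta k$ of those other copies. By induction, we obtain a path that traverses at least
$$(q_j-\beta k)n_{j-1}-\beta\bigl(c(X)-kn_{j-1}\bigr)=n_j-\beta c(X)$$
copies of $H_0$. This proves the claim.

The weights in $H$ are $n_0,\dots,n_{h-1}$. Each of these $h$ levels has total weight $2n_h$, so $C=2hn_h$. If $c(X)<C/(4\beta h)=n_h/(2\beta)$, the claim gives a path in $H_h$ through more than $n_h/2$ copies of $H_0$. It has more than $n_h$ inner vertices, so at least $n_h$ edges remain when its last vertex is removed. ∎

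Two choices of patterns now match the two upper bounds.

**Proposition 5.** *For all $w,N\ge1$, the worst-case loss of series-parallel instances with one stage and overlap at most $w$ is at least $N^{-1/w}/(16w)$.*

*Proof.* For $w=1$, use Section 2.1. Otherwise put $h=w-1$ and $q=\lceil N^{1/w}\rceil\le2N^{1/w}$. Let every $F_j$ be the path $0,1,\dots,q+1$ together with the edge $(0,q+1)$. This is a $(q,q)$-pattern.

The graph $H$ consists of the path through all its vertices in order, together with one edge spanning each copy of $H_j$ for $1\le j\le h-1$. Its width is therefore at most $2+(h-1)=w$. By Lemmas 6 and 7, the worst-case loss is at least
$$\frac12\min\left\{\frac1{4q(w-1)},\ \frac{q^{w-1}}N\right\}\ge\frac{N^{-1/w}}{16w}.\qquad∎$$

For the second choice we use the graphs of Erdős, Graham and Szemerédi [9], as analysed by Alwen, Blocki and Pietrzak [2, Lemmas 4.2–4.4 and the proof of Theorem 4.1]:

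> For every $q\ge2$ there is an ordered graph with $q$ vertices and maximum in-degree $O(\log q)$ in which the deletion of any $k$ vertices leaves a path with at least $q-2k$ vertices.

Add a first and a last vertex, joined to each other and to all other vertices. This gives a $(q,2)$-pattern with at most $\gamma q\log q$ edges, where $\gamma$ is an absolute constant. Put $\kappa=1+4\gamma$.

**Proposition 6.** *For all $m,N\ge1$, the worst-case loss of series-parallel instances with one stage and at most $m$ movable jobs is at least*
$$\frac1{16\kappa}\min\left\{\frac mN,\ \frac1J\right\}.$$
*If $m\ge2$ and $N\le m/\log m$, it is at least $1/(16\kappa)$ even with a single storage node.*

*Proof.* Since $M\le2\max\{1,m/N\}$, we have
$$\frac{m}{4\kappa MN}\ge\frac{\min\{1,m/N\}}{8\kappa}. \tag{2}$$
If $m<4\kappa M$, then $1/N$ exceeds the left side of (2), and Section 2.1 proves both statements.

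Otherwise let $Q$ be the largest power of 4 with $\kappa MQ\le m$. Then $Q\ge4$ and $Q>m/(4\kappa M)$. Define
$$y_0=1,\qquad y_j=\min\bigl\{\sqrt Q,\ y_{j-1}2^{My_{j-1}}\bigr\},$$
and let $h$ be the first index with $y_h=\sqrt Q$. The numbers $y_0,\dots,y_h$ are strictly increasing powers of 2. Use the patterns just described, with $q_j=(y_j/y_{j-1})^2$. Then $n_j=y_j^2$, $n_h=Q$ and $\log q_j\le2My_{j-1}$.

There are $Q/n_j$ copies of $F_j$ and $Q$ copies of $H_0$. So the number of edges of $H$ is at most
$$Q+\sum_{j=1}^h\frac Q{n_j}\,\gamma q_j\log q_j\ \le\ Q+2\gamma MQ\sum_{j=1}^h\frac1{y_{j-1}}\ \le\ \kappa MQ\ \le\ m.$$

For $1\le j<h$ we have $y_j\ge2^{My_{j-1}}$, and hence $\log^*y_j\ge j+\log^*M$. Since $y_{h-1}\le m$, this gives $h\le J$ when $h\ge2$. The inequality also holds when $h=1$.

By Lemmas 6 and 7 and inequality (2), the worst-case loss is at least
$$\frac12\min\left\{\frac1{8h},\ \frac QN\right\}\ge\frac1{16\kappa}\min\left\{\frac1h,\ \frac mN\right\}.$$
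This proves the first statement. If $N\le m/\log m$, then $2^M\ge m\ge\sqrt Q$. So $h=1$, and only one storage node is used. ∎

These instances have $O(m)$ arcs in total, so the number of fixed jobs is also $O(m)$.

## 6 Extensions

### 6.1 The gap between primal and dual bounds

In computations $\varphi^*$ is unknown, and $\varphi_N$ is compared with a dual bound. Let $\overline\varphi_N$ be the value of the integer program TDIP of [6, Section 4] on the grid of step $1/N$. By [6, Proposition 3], $\overline\varphi_N\ge\varphi^*$.

We need only one further property of that program. A solution selects, for each job, a start cell $[\sigma_a,\sigma_a+1/N)$, where $\sigma_a$ is a grid point in $[r_a,d_a-p_a]$. Its flow satisfies all capacity, conservation and storage constraints. The constraints linking start cells to outages force the flow on $a$ to vanish on $[\sigma_a+1/N,\sigma_a+p_a)$. If $\sigma_a=d_a-p_a$, they force it to vanish on all of $[\sigma_a,\sigma_a+p_a)$.

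**Proposition 7.** *If $\overline\varphi_N>0$, the gap $1-\varphi_N/\overline\varphi_N$ is at least the loss. Under the hypotheses of any of Propositions 1–3, it is at most twice the bound stated there.*

*Proof.* The first claim follows from $\overline\varphi_N\ge\varphi^*$. For the second, take an optimal solution of TDIP. Jobs with $\sigma_a=d_a-p_a$ are left in place. For every other job, put the edge $(\lfloor\sigma_a\rfloor,\lfloor\sigma_a\rfloor+p_a)$ in the slot graph. Since $\lfloor\sigma_a\rfloor+1\le d_a-p_a$, this graph again has at most $m$ edges and width at most $w$.

Repeat the proof of Lemma 1 with shifts $2\rho(i)/N$ and $\lambda=1-2D/N$, assuming $2D<N$. For $\sigma_a=i+x$ with $0\le x\le1-1/N$, we now have
$$x^-=2\rho(i)/N+\lambda(x+1/N),\qquad x^+=2\rho(j)/N+\lambda x.$$
Both lie in $[0,1]$, and still $x^+-x^-\ge1/N$. Hence Lemmas 1 and 2 hold for this flow with $2D$ in place of $D$ in their conclusions. The proofs of Propositions 1–3 then apply with at most an extra factor of 2. ∎

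### 6.2 Unlimited storage

The instances of Lemma 6 fill and empty small stores many times. Without storage limits the answer changes.

**Proposition 8.** *Let $k\ge2$. The worst-case loss of instances with at most $k$ storage nodes, all of infinite capacity, lies between $1/(4\sqrt N)$ and $6k/\sqrt N$.*

*Proof.* For the upper bound, decompose an optimal flow into paths. If a path returns to a storage node, replace its detour by waiting there. Let $I_v(\theta)$ and $O_v(\theta)$ be the total increase and total decrease of the stock at $v$ up to time $\theta$. Each path now waits at $v$ at most once, so $O_v(T)\le\varphi^*$. Put $q=\lceil\sqrt N\rceil$ and choose checkpoints $0=\theta_{v,0}\le\dots\le\theta_{v,q}=T$ with $O_v(\theta_{v,j})=(j/q)O_v(T)$.

Cut $[0,1)$ at the fractional parts of all start times, rate changes and checkpoints, and cut every slot in the same way. Suppose that we give piece $r$ a new length $\xi_r\ge0$ in every slot, where $\sum_r\xi_r=1$, and keep all rates. This change of time fixes the integers and commutes with integer translations, so it maps the schedule to a schedule.

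The flow value, and the values of $I_v$ and $O_v$ at the images of $\theta_{v,1},\dots,\theta_{v,q}$, are linear functions of $\xi$. Require these functions and $\sum_r\xi_r$ to keep their original values. This is a feasible system of at most $S=2kq+2$ equations in nonnegative variables. It therefore has a solution $\xi$ with at most $S$ nonzero entries.

For this solution, the stock at $v$ between checkpoints $j$ and $j+1$ is at least
$$I_v(\theta_{v,j})-O_v(\theta_{v,j+1})\ \ge\ O_v(\theta_{v,j})-O_v(\theta_{v,j+1})\ \ge\ -\varphi^*/q.$$
Add an initial and final stock of $\varphi^*/q$ at each storage node, so that all stocks are nonnegative. Decompose into paths and keep only those from $s$ to $t$. Paths ending in final stock carry at most $k\varphi^*/q$, so we obtain a feasible flow of value at least $(1-k/q)\varphi^*$.

If $S<N$, the integers $\lceil(N-S)\xi_r\rceil$ sum to at most $N$. Increase one of them to make the sum $N$, divide them by $N$, and use the results as the lengths of the pieces. This gives a grid schedule in which every interval keeps at least a fraction $1-S/N$ of its length. The time-expanded flow multiplied by $1-S/N$ is therefore feasible. So the loss is at most $k/q+S/N$, which also holds trivially if $S\ge N$. Finally, $k/q+S/N\le6k/\sqrt N$.

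For the lower bound, take the gate of the path $0,\dots,n$ with $n=\lceil\sqrt N\rceil$, and two storage nodes $v$ and $v'$. Add $0$-links of capacity $n$ from $s$ to $z^-$ and from $z^+$ to $t$. For $1\le i\le n$, add

- a $(3i-1)$-link of capacity 1 from $s$ to $v$,
- $3i$-links from $v$ to $z^-$ and from $z^+$ to $v'$, and
- a $(3i+1)$-link of capacity 1 from $v'$ to $t$.

Lemma 5(a) with $\eta=1/U$ gives $\varphi^*\ge2n-n^2/U$.

Consider a grid schedule. If $g_i=0$ for some $i\ge1$, then $v'$ delivers at most $i-1$ units up to slot $3i+1$ and at most $n-i$ units afterwards. Otherwise Lemma 5(b) bounds the flow in slot $0$ by $n-\min\{n,n^2/N\}\le n-1$. In both cases the value is at most $2n-1$. Letting $U\to\infty$ gives a worst-case loss of at least $1/(2n)\ge1/(4\sqrt N)$. ∎

## 7 Conclusions and future work

The loss caused by a time grid is controlled by chains of jobs, each starting in the slot where the previous one ends, and by the cost of breaking those chains. For a bounded number of storage stages, this determines the worst-case order both in terms of the overlap and in terms of the number of jobs.

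Two questions remain open. First, our lower bounds use up to $w-1$ or $J$ storage nodes in parallel. For exactly one storage node we have determined the order only when $N\le m/\log m$. Second, we have treated uniform grids. It would be useful to know how much can be gained by a non-uniform discretization computed from the instance.

## References

[1] F. Abed, L. Chen, Y. Disser, M. Groß, N. Megow, J. Meißner, A. T. Richter and R. Rischke. Scheduling maintenance jobs in networks. arXiv:1701.08809.

[2] J. Alwen, J. Blocki and K. Pietrzak. Sustained space complexity. *EUROCRYPT 2018*. arXiv:1705.05313.

[3] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41 (1994), 153–180.

[4] N. Boland, M. Hewitt, L. Marshall and M. Savelsbergh. The price of discretizing time: a study in service network design. *EURO Journal on Transportation and Logistics* 8 (2019), 195–216.

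[5] N. Boland, T. Kalinowski, R. Kapoor and S. Kaur. Scheduling unit processing time arc shutdown jobs to maximize network flow over time: complexity results. arXiv:1306.4917.

[6] N. Boland, T. Kalinowski and S. Kaur. Scheduling network maintenance jobs with release dates and deadlines to maximize total flow over time: bounds and solution strategies. arXiv:1406.5562.

[7] N. Boland, T. Kalinowski, H. Waterer and L. Zheng. Scheduling arc maintenance jobs in a network to maximize total flow over time. *Discrete Applied Mathematics* 163 (2014), 34–52.

[8] Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. arXiv:1907.12634.

[9] P. Erdős, R. L. Graham and E. Szemerédi. On sparse graphs with dense long paths. *Computers and Mathematics with Applications* 1 (1975), 365–369.

[10] L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing* 36 (2007), 1600–1630.

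[11] W. J. Paul, N. Pippenger, E. Szemerédi and W. T. Trotter. On determinism versus non-determinism and related problems. *FOCS 1983*, 429–438.

[12] L. G. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS 1977*, 162–176.
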